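# A converse, up to scaling and logarithmic factors, to the convergence theorem for Douglas–Rachford splitting on absolute value equations

Claude

*Autonomous unpublished manuscript*

The Douglas–Rachford splitting (DRs) method converges on a solvable absolute value equation $Ax-|x|=b$ whenever $\|A^{-1}\|\le 1$. We prove a converse for the exact, unpreconditioned method with relaxation parameter $\gamma\in(0,2]$. Let $A\in\mathbb R^{n\times n}$ be nonsingular, and suppose that every open orthant contains a solution, for some $b$, at which the iteration is locally stable. Then some positive diagonal matrix $\Sigma$ satisfies $\|\Sigma^{-1}A^{-1}\Sigma\|\le C\sqrt{(4-\gamma)/\gamma}\,(\log 2n)^4$, where $C$ is an absolute constant. The best previous bound known to us is linear in $n$. If the iteration is nonexpansive in some norm, the bound can be replaced by an absolute constant. The proof also shows that the complex structured singular value of a real matrix, with nonrepeated scalar blocks, is within a factor $C(\log 2n)^3$ of its diagonal scaling bound.

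*Keywords:* absolute value equation; Douglas–Rachford splitting method; necessary condition; local and global convergence; structured singular value.

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular and let $b\in\mathbb R^n$. We study the absolute value equation (AVE)

$$Ax-|x|=b. \tag{1.1}$$

It is equivalent to a linear complementarity problem and is NP-hard in general (Mangasarian & Meyer, 2006; Mangasarian, 2007). It has exactly one solution for every $b$ if and only if the interval matrix $[A-I,A+I]$ is regular (Wu & Li, 2018).

Chen *et al.* (2023) proposed a DRs method that needs only one factorization of $A$. For relaxation parameters $\gamma\in(0,2)$ they proved global linear convergence when (1.1) is solvable and $\|A^{-1}\|\le1$, which is the case where the associated complementarity problem is monotone. They also observed convergence on an example with $\|A^{-1}\|>1$ and left its explanation open. This raises the question of how far beyond the monotone case the method can work.

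Many other sufficient conditions are known for iterations of this kind. They involve $\varrho(|A^{-1}|)$ (Rohn *et al.*, 2014), $p$-norms (Griewank *et al.*, 2015), logarithmic norms (Davydov *et al.*, 2023) or weakened monotonicity (Evens *et al.*, 2023). Much less is known about necessity.

Any necessary condition must allow a change of units. For a positive diagonal matrix $\Sigma$, the substitution $x=\Sigma\tilde x$ replaces $A$ by $\Sigma^{-1}A\Sigma$ and only rescales the iterates. The relevant quantities for $B=A^{-1}$ are therefore

$$\varrho_\pm(B)=\max_S\varrho(BS),\qquad \mu(B)=\max_D\varrho(BD),\qquad \nu(B)=\inf_\Sigma\|\Sigma^{-1}B\Sigma\|.$$

Here $S$ ranges over the signature matrices $\operatorname{diag}(\pm1)$, $D$ over the complex diagonal matrices with $\|D\|\le1$, and $\Sigma$ over the positive diagonal matrices. Clearly $\varrho_\pm\le\mu\le\nu$. Local stability of the method bounds $\varrho_\pm$, whereas the global theory needs a bound on $\nu$.

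The best comparison of $\varrho_\pm$ and $\nu$ that we know comes from the sign-real spectral radius. Rump (1997) proved an inequality that gives $\nu(B)\le\varrho(|B|)\le(3+2\sqrt2)n\,\varrho_\pm(B)$, and Zhang (2026) removed the factor $3+2\sqrt2$. In control theory, $\mu$ is the structured singular value and $\nu$ is its standard upper bound (Doyle, 1982; Packard & Doyle, 1993). The growth of $\nu/\mu$ was studied by Megretski (1993), and Treil (2000) showed that the ratio is unbounded over complex matrices. For real matrices it equals one when $n\le5$ (Troeng, 2020). The general upper bounds known to us grow polynomially in $n$.

Our main result is that every **real** matrix satisfies

$$\nu(B)\le C(\log 2n)^4\,\varrho_\pm(B). \tag{1.2}$$

This has two consequences for the AVE:

1. For fixed $\gamma$, the condition $\|A^{-1}\|\le1$ is necessary for local stability in all orthants, up to a change of units and a polylogarithmic factor.
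2. For $\gamma=2$, the worst local convergence factor determines a global Lipschitz constant, in a weighted Euclidean norm, up to the same factor.

We also show that $\nu(A^{-1})$ is bounded independently of $n$ and $\gamma$ if the iteration is nonexpansive in some norm.

All statements concern the following method. It is Algorithm 4.2 of Chen *et al.* (2023) with $G=I$, the choice used in their experiments. We also allow the endpoint $\gamma=2$, which gives the Picard iteration.

**Algorithm 1.1** [Chen *et al.*, 2023; exact DRs method]. Choose $x^0\in\mathbb R^n$ and $\gamma\in(0,2]$, and iterate

$$x^{k+1}=T(x^k),\qquad T(x)=\Big(1-\frac\gamma2\Big)x+\frac\gamma2A^{-1}(|x|+b).$$

Section 2 collects the tools, Section 3 proves (1.2), and Section 4 applies it to Algorithm 1.1. Section 5 gives two examples, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the 2-norm, $\varrho$ for the spectral radius and $e_i$ for the $i$th unit vector. Absolute values and inequalities between vectors are componentwise. Given vectors $d$ and $s$, we put $D=\operatorname{diag}(d)$ and $S=\operatorname{diag}(s)$. Let $P(r)=\{d\in\mathbb C^n:\|d\|_\infty\le r\}$ and $\ell=\log_2(2n)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

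## 2. Preliminaries

For $B\in\mathbb R^{n\times n}$ define

$$p(d)=\det(I-BD),\qquad M(d)=(I-BD)^{-1}B.$$

The polynomial $p$ is affine in each variable. Wherever $p(d)\ne0$,

$$p(d+te_i)=p(d)\big(1-tM_{ii}(d)\big),\qquad \frac{\partial M_{ij}}{\partial d_l}=M_{il}M_{lj}. \tag{2.1}$$

We use the following form of Bernstein's growth inequality.

**Lemma 2.1.** Let $0<\eta\le1/2$. Consider a real cube of half-side $h$, and the complex polydisc with the same centre and radius $\eta h$.

(i) A polynomial of total degree at most $k$ that is bounded by $1$ on the cube is bounded by $\mathrm e^{2k\eta}$ on the polydisc.

(ii) Let $Z\in\mathbb C^{n\times n}$. If $\varrho(ZD)\le\lambda$ for $d$ in the cube, then $\varrho(ZD)\le\mathrm e^{2\eta}\lambda$ for $d$ in the polydisc.

*Proof.* For (i), take the cube to be $[-1,1]^n$, let $f$ be the polynomial, and write $d=x+\mathrm iy$. The polynomial $t\mapsto f(x+ty/(2\eta))$ is bounded by $1$ on $[-1,1]$. By the one-variable inequality (see Borwein & Erdélyi, 1995), its modulus at $t=2\mathrm i\eta$ is at most $(2\eta+\sqrt{1+4\eta^2})^k\le\mathrm e^{2k\eta}$.

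For (ii), let $\lambda'>\lambda$. Cauchy's formula and compactness show that the entries of $(ZD)^k$ are $O(\lambda'^k)$ uniformly on the cube. Apply (i) and take $k$th roots. □

The next lemma is the standard dual description of $\nu$.

**Lemma 2.2.** There is a nonzero $U\in\mathbb R^{n\times n}$ whose rows $U_i$ satisfy $\|(BU)_i\|\ge\nu(B)\|U_i\|$ for all $i$.

*Proof.* Otherwise $\min_i(BXB^{\mathrm T}-\nu^2X)_{ii}<0$ for every positive semidefinite $X$ of trace one. The minimax theorem then gives a nonnegative diagonal $W$ with $B^{\mathrm T}WB\prec\nu^2W$. Hence $W\succ0$ and $\|W^{1/2}BW^{-1/2}\|<\nu$, a contradiction. □

We also need two published results.

**Theorem 2.3** [Rump, 1997, Theorem 5.7; Rump, 2003, Theorem 6.3]. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $Z\in\mathbb K^{n\times n}$. There is a nonzero $x\in\mathbb K^n$ with $|Zx|\ge\frac{\varrho(|Z|)}{6n}|x|$.

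**Theorem 2.4** [Grothendieck's inequalities; see Pisier, 2012, Section 5, and Lindenstrauss & Tzafriri, 1979, Theorem 1.f.14].

(i) For $Z\in\mathbb C^{n\times n}$,

$$\max_{v\in P(1)}\|Zv\|^2\ge\frac\pi4\inf\Big\{\sum_i\tau_i:\ \tau>0,\ \|Z\operatorname{diag}(\tau)^{-1/2}\|\le1\Big\}.$$

(ii) If $B$ has operator norm at most $\Lambda$ in an absolute norm $N$ on $\mathbb R^n$, then every finite family of real vectors $u^j$ satisfies

$$N\Big(\big(\textstyle\sum_j|Bu^j|^2\big)^{1/2}\Big)\le K_G\Lambda\,N\Big(\big(\textstyle\sum_j|u^j|^2\big)^{1/2}\Big).$$

Here $K_G<1.783$ is the real Grothendieck constant.

## 3. A comparison theorem for real matrices

**Theorem 3.1.** Every $B\in\mathbb R^{n\times n}$ satisfies

$$\mu(B)\le C\ell\,\varrho_\pm(B)\qquad\text{and}\qquad\nu(B)\le C\ell^3\mu(B).$$

The first inequality is proved in Section 3.1. For the second, Section 3.2 finds one scaling in which $M(d)$ is polynomially bounded on a whole polydisc. Section 3.3 turns this polynomial bound into a polylogarithmic bound on $\nu$.

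### 3.1 *From signatures to complex diagonal matrices*

**Proposition 3.2.** If $B$ is real and $\varrho_\pm(B)<1$, then $\mu(B)\le C\ell$.

*Proof.* Put $q=\lceil\ell\rceil$ and $r_0=1/(512q)$. For $s\in\{\pm1\}^n$ and $|z|\le1$ we have $p(zs)\ne0$. Since $B$ is real, $p$ is positive at the vertices of $[-1,1]^n$, and hence on the whole cube.

*Step 1: the vertices.* Let $s'$ differ from $s$ only in position $i$, and put

$$\phi(z)=\frac1z\log\frac{p(zs')}{p(zs)}=\frac1z\log\big(1+2zs_iM_{ii}(zs)\big).$$

Since $\log p(zs)=-\sum_{k\ge1}z^k\operatorname{tr}(BS)^k/k$, the Taylor coefficients of $\phi$ are bounded by $2n$. So $\phi$ differs from its Taylor polynomial of degree $q$ by at most $1$ on $|z|\le1/2$.

For real $|z|\le1/2$, the numbers $p(zs')$ and $p(zs)$ are the values at $\pm z$ of an affine function that is positive on $[-1,1]$. Hence $|z\phi(z)|\le\log\frac{1+|z|}{1-|z|}$, and $|\phi(z)|\le3$. Lemma 2.1(i) now gives $|\phi(z)|\le4\mathrm e+1<12$ for complex $|z|\le1/(4q)$. Exponentiating, we obtain

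$$|M_{ii}(zs)|\le8\qquad(|z|\le r_0). \tag{3.1}$$

Call $d\in\mathbb C^n$ *good* if $p(d)\neq0$ and $|M_{ii}(d)|<16$ for all $i$. By (2.1), this means that $p(d+te_i)\ne0$ for all $i$ and all complex $|t|\le1/16$. The origin is good. Define

$$\varphi(d)=\max_{i,\ |t|\le1/16}\varrho\big(M(te_i)D\big).$$

This function is homogeneous and dominates $\varrho(BD)$. Since $p(zd+te_i)=p(te_i)\det(I-zM(te_i)D)$,

$$\varphi(d)<1/r\iff zd\text{ is good for all }|z|\le r.$$

Let $Q(\delta)=\{d\in\mathbb R^n:1-\delta\le|d_j|\le1\text{ for all }j\}$ and $\Phi(\delta)=\max_{Q(\delta)}\varphi$.

*Step 2: points near the vertices.* Let $d\in Q(2^{-q})$, $s=\operatorname{sign}(d)$ and $|z|\le r_0$. Choose a random vertex $\tilde s$ with independent coordinates and mean $d$. Each coordinate differs from that of $s$ with probability at most $1/(4n)$. By (3.1), each sign change multiplies $p$ by a number within distance $1$ of $1$. Therefore

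$$\mathbb E\,\Big|\frac{p(z\tilde s)}{p(zs)}-1\Big|\le\Big(1+\frac1{4n}\Big)^n-1<0.3 .$$

Both $p$ and $\partial_ip=-pM_{ii}$ are affine in each variable, so their values at $zd$ are their expectations at $z\tilde s$. It follows that $|p(zd)|\ge0.7|p(zs)|$ and $|\partial_ip(zd)|\le10.4|p(zs)|$. Thus $zd$ is good, and $\Phi(2^{-q})<1/r_0$.

*Step 3: doubling.* Suppose that $\delta\le1/2$ and $\Phi(\delta)<1/r$ with $r\le r_0$. We claim that

$$\Phi(2\delta)<1/r',\qquad r'=r(1-\delta/2)\mathrm e^{-1/q}. \tag{3.2}$$

Let $\Omega$ be the union of the closed discs of radius $\delta/(4q)$ about $\pm1$. Apply Lemma 2.1(ii) with $\eta=1/(2q)$ to the cubes with centre $(1-\delta/2)s$ and half-side $\delta/2$. By homogeneity, $\varphi<1/r'$ on $\Omega^n$.

Fix $|z|\le r'$, and let $\Omega'=\Omega\cup\{x\in\mathbb R:1-2\delta\le|x|\le1\}$. We replace $\Omega$ by $\Omega'$ one coordinate at a time. Suppose that $zd$ is good for all $d\in(\Omega')^{j-1}\times\Omega^{n-j+1}$. Fix all coordinates except $d_j=\xi$, and consider $\xi=x\in[1-2\delta,1]$. Negative values are symmetric.

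Let $\beta$ be the value of $zM_{jj}(zd)$ at $\xi=-1$, so that $|\beta|\le16r_0$. By (2.1), $p(zd)$ is a nonzero multiple of $1-\beta(\xi+1)$, which does not vanish at $\xi=x$. Each $M_{ii}=-\partial_ip/p$ is therefore an affine function of

$$\psi(\xi)=\frac{\xi+1}{1-\beta(\xi+1)}.$$

Define $a$ by $a+1=2/(1+(1-x)\beta)$. Then $|a-1|\le4(1-x)|\beta|\le\delta/(4q)$, so $a\in\Omega$. Direct substitution gives

$$\psi(x)=\frac{1+x}2\,\psi(a)+\frac{1-x}2\,\psi(-1).$$

Hence the value of $M_{ii}$ at $\xi=x$ is a convex combination of its values at two good points. This completes the induction on $j$ and proves (3.2).

Applying (3.2) for $\delta=2^{-q},\dots,1/2$ gives $\Phi(1)\le2\mathrm e/r_0$. Since $Q(1)=[-1,1]^n$, Lemma 2.1(ii) with $\eta=1/2$ yields $\mu(B)\le2\mathrm e\,\Phi(1)\le C\ell$.␣□

### 3.2 *A common scaling for the matrices $M(d)$*

A bound on a product of analytic functions need not bound the product of their maxima. The pairs $\mathrm e^{\pm Rz}$ and $\mathrm e^{\pm\mathrm iRz}$ show this. In the next lemma, condition (b) excludes the first kind of behaviour, and real coefficients exclude the second.

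**Lemma 3.3.** Let $N\ge3$. Let $f_1,f_2,f_3$ be quotients of real polynomials of degree at most $N$ whose denominators do not vanish on $P(1/2)$. Suppose that

(a) $|f_1f_2f_3|\le1$ on $P(1/2)$;

(b) $\prod_{a=1}^3\max\{|f_a(d)|,|f_a(d')|\}\le1$ for all real $d,d'\in P(1/2)$.

Then $\prod_{a=1}^3\max_{P(r)}|f_a|\le8\mathrm e^4$ for $r=c(\log N)^{-3/2}$.

*Proof.* Fix $v^1,v^2,v^3\in[-1,1]^n$. For $z\in\mathbb C^3$ with $\|z\|_\infty\le2$, put

$$u_a(z)=\log\Big|f_a\Big(\frac{z_1v^1+z_2v^2+z_3v^3}{12}\Big)\Big|,\qquad h=-(u_1+u_2+u_3)\ge0 .$$

We first prove that

$$\sum_{a=1}^3u_a(\zeta_ae_a)\le4\qquad\text{whenever }|\zeta_a|\le\tau:=c(\log N)^{-3/2}. \tag{3.3}$$

We may assume that no $u_a$ is identically $-\infty$. Each $u_a$ is then integrable on the unit torus. Let $H_a$ be its Poisson integral, and let $w\ge0$ be the mean of $h$ on the torus. Subharmonicity in each variable gives $u_a\le H_a$ in the open unit polydisc. Also $\sum_aH_a\le0$. Hence

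$$0\le H_a-u_a\le h,\qquad \sum_aH_a(0)=-w. \tag{3.4}$$

*Step 1: an integral bound for $h$.* Let $J=[-1/2,1/2]$. Every nonnegative superharmonic function $g$ on $|\zeta|<2$ satisfies

$$\|g\|_{L^{12}(J)}\le C\int_0^{2\pi}g(\mathrm e^{\mathrm i\theta})\,\frac{\mathrm d\theta}{2\pi}.$$

By the Riesz decomposition and Minkowski's inequality, it suffices to check this for nonnegative harmonic functions and for Green functions. Harnack's inequality handles harmonic functions and Green functions with a pole $|\omega|\ge3/2$. If $|\omega|<3/2$, the mean is at least $\log(4/3)$, while the Green function is at most $\log(4/|\zeta-\omega|)$ and so has bounded $L^{12}(J)$ norm.

Applying this inequality in each variable, again with Minkowski's inequality, gives $\|h\|_{L^{12}(J^3)}\le Cw$.

*Step 2: oscillation on the real cube.* For $x,x'\in J^3$ at which $h$ is finite, condition (b) says that

$$\sum_a|u_a(x)-u_a(x')|\le h(x)+h(x').$$

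By (3.4), $|H_a(x)-H_a(x')|\le2h(x)+2h(x')$. Choose $x'$ with $h(x')\le Cw$ and put $\kappa_a=H_a(x')$. Then

$$\|H_a-\kappa_a\|_{L^{12}(J^3)}\le Cw. \tag{3.5}$$

*Step 3: polynomial approximation.* The Fourier coefficients $\hat u_a(\alpha)$, $\alpha\in\mathbb Z^3$, are real and even in $\alpha$, because $u_a(\bar z)=u_a(z)$. Moreover $|\hat u_a(\alpha)|\le N$ for $\alpha\ne0$. To see this, integrate first in a variable $z_j$ with $\alpha_j\ne0$. For almost all values of the other variables, $u_a$ is a constant plus at most $2N$ terms $\pm\log|z_j-\omega|$. Each such term has nonconstant Fourier coefficients of modulus at most $1/2$.

Let $q=\lceil\log_2(54N)\rceil$ and define

$$R_a(z)=\sum_{\|\alpha\|_\infty\le q}\hat u_a(\alpha)\,z_1^{|\alpha_1|}z_2^{|\alpha_2|}z_3^{|\alpha_3|}.$$

For $\|z\|_\infty\le1/2$, the omitted terms of the Poisson series sum to at most $54N2^{-q}\le1$ in modulus. Consequently $R_a(0)=H_a(0)$, $|H_a-R_a|\le1$ on $J^3$, and

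$$|H_a(\zeta e_a)-\operatorname{Re}R_a(\zeta e_a)|\le1\qquad(|\zeta|\le1/2). \tag{3.6}$$

The last estimate uses that the coefficients are real.

By Markov's inequality, a polynomial of degree at most $q$ in each variable has at least half its maximum modulus on some subcube of $J^3$ with side $cq^{-2}$. Thus (3.5) gives

$$\max_{J^3}|R_a-\kappa_a|\le Cq^{1/2}(w+1).$$

Apply Lemma 2.1(i) on the $a$th axis, and then the Schwarz lemma on $|\zeta|\le1/(4q)$. If the constant in $\tau$ is small enough, we obtain

$$|R_a(\zeta e_a)-R_a(0)|\le Cq^{3/2}|\zeta|(w+1)\le\frac{w+1}3\qquad(|\zeta|\le\tau).$$

Together with (3.4) and (3.6), this bounds the sum in (3.3) by $-w+(w+1)+3=4$.

*Step 4: the polydisc.* Let $m_a$ be the maximum of $|f_a(\zeta v)|$ over $|\zeta|\le\tau/12$ and $v\in[-1,1]^n$. The vectors $v^a$ were arbitrary, so (3.3) gives $m_1m_2m_3\le\mathrm e^4$.

By Cauchy's estimate, the homogeneous part of degree $k$ of $f_a$ is bounded by $m_a(12/\tau)^k$ on $[-1,1]^n$. By Lemma 2.1(i) and homogeneity, it is bounded by $m_a2^{-k}$ on $P(\tau/(48\mathrm e))$. Summing over $k$ gives $|f_a|\le2m_a$ there. □

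**Proposition 3.4.** Let $B$ be real with $\mu(B)<1$. For $r=c\ell^{-3/2}$ there is a positive diagonal $\Sigma$ such that all entries of $\Sigma^{-1}M(d)\Sigma$ have modulus at most $Cn^5$ for every $d\in P(r)$.

*Proof.* Since $\mu(B)<1$, no complex vectors $u$ and $y\ne0$ satisfy

$$y=Bu,\qquad|u|\le|y|. \tag{3.7}$$

*Step 1: one complex point or two real points.* Let $d\in P(1/2)$ and $y=M(d)x$, so that $y=B(x+Dy)$. If $x\ne0$ and $|y|\ge2|x|$, then (3.7) holds with $u=x+Dy$. This is impossible, so Theorem 2.3 gives

$$\varrho(|M(d)|)\le12n. \tag{3.8}$$

Next let $d,d'\in P(1/2)$ be real and let $t\in[-1,1]$. For real $x\ne0$, put $y'=M(d)x$ and $y''=M(d')x$. Suppose that $|y'+ty''|\ge4|x|$, and set

$$y=y'+\mathrm iy'',\qquad u=(1+\mathrm i)x+Dy'+\mathrm iD'y''.$$

Then $y=Bu\neq0$. Since $y'$ and $y''$ are real, $|(1+\mathrm i)x|\le|y|/2$ and $|Dy'+\mathrm iD'y''|\le|y|/2$. Again (3.7) would hold. The real case of Theorem 2.3 therefore gives

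$$\varrho(|M(d)+tM(d')|)\le24n. \tag{3.9}$$

Consider a closed walk $i_1,\dots,i_m,i_{m+1}=i_1$, with repetitions allowed, and write $M_k=M_{i_ki_{k+1}}$ for its $k$th step. The product of the entries of any matrix $Z$ along the walk has modulus at most $\varrho(|Z|)^m$. Also, for real $\alpha$ and $\beta$,

$$\frac12\int_{-1}^1\log|\alpha+t\beta|\,\mathrm dt\ge\log\max\{|\alpha|,|\beta|\}-1 .$$

Since $24\mathrm e<66$, (3.8) and (3.9) imply

$$\prod_k|M_k(d)|\le(66n)^m,\qquad\prod_k\max\{|M_k(d)|,|M_k(d')|\}\le(66n)^m. \tag{3.10}$$

The first bound holds for complex $d\in P(1/2)$, and the second for real $d,d'\in P(1/2)$.

*Step 2: a different point at every step.* Let $r\le1/2$ be the radius of Lemma 3.3 for $N=3n^2$, and put

$$W_{ij}=\max_{P(r)}|M_{ij}|,\qquad\Lambda=8\mathrm e^4(2n)^2(132n)^3.$$

The weight of a walk is the product of the entries of $W$ along it. We prove by induction on $m$ that every closed walk of length $3\le m\le3n$ has weight at most

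$$\Lambda^{m-2}/(2n)^2. \tag{3.11}$$

Call an index $l$ *active* for a step $(i,j)$ if $W_{il}W_{lj}\ge W_{ij}/(2n)$. By (2.1), changing all inactive coordinates of $d$ within $P(r)$ changes $M_{ij}(d)$ by at most $W_{ij}/2$. There are two cases.

Suppose first that two steps $k<k'$ that are not cyclically consecutive share an active index $l$. Form the closed walks

$$l,i_{k+1},\dots,i_{k'},l\qquad\text{and}\qquad l,i_{k'+1},\dots,i_k,l,$$

with subscripts read cyclically. Their lengths lie between $3$ and $m-1$ and sum to $m+2$. The original weight is at most $(2n)^2$ times the product of their weights. The induction hypothesis gives (3.11).

Otherwise, and in particular when $m=3$, colour the steps with three colours so that cyclically consecutive steps have different colours. Steps of the same colour then have disjoint active sets. For each colour $a$, we can therefore choose $d^a\in P(r)$ that agrees with a maximizer of $|M_k|$ on the active set of every step $k$ of that colour. For all these steps, $|M_k(d^a)|\ge W_{i_ki_{k+1}}/2$.

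Let $f_a$ be the product of $M_k/(66n)$ over the steps of colour $a$. It is a quotient of real polynomials of degree at most $3n^2$, with denominator a power of $p$. By (3.10), Lemma 3.3 applies. The weight of the walk is thus at most

$$(132n)^m\prod_a|f_a(d^a)|\le8\mathrm e^4(132n)^m.$$

This implies (3.11), because $m\le3(m-2)$.

*Step 3: scaling.* Apply (3.11) to a simple cycle traversed three times. It follows that every cycle has weight at most $1$ with respect to $W/\Lambda$. Let $\sigma_i$ be the largest weight, with respect to $W/\Lambda$, of a walk starting at $i$, where the empty walk has weight $1$. Then $1\le\sigma_i<\infty$ and $W_{ij}\sigma_j\le\Lambda\sigma_i$. Take $\Sigma=\operatorname{diag}(\sigma)$. □

### 3.3 *From a polynomial bound to a polylogarithmic bound*

The next proof uses the maximum principle argument of Ahlfors (1938). Its auxiliary function $\lambda$ plays a role similar to that of capacity in operator scaling (Gurvits, 2004).

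**Lemma 3.5.** Let $K\ge2$. Suppose that $p(d)\ne0$ and $|M_{ij}(d)|\le K$ for all $i,j$ and all $d\in P(1)$. Then $\nu(B)\le C\ell^{1/2}\log(nK)$.

*Proof.* Assume that $\nu=\nu(B)>0$.

*Step 1: a polynomial that detects $\nu$.* Take $U$ from Lemma 2.2. There are $n\times n$ matrices $\Delta_i$ with $\|\Delta_i\|\le1$ and $\Delta_i(BU)_i^{\mathrm T}=\nu U_i^{\mathrm T}$. If $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n)$, then $\Delta(B\otimes I)$ has the eigenvalue $\nu$. For $Z\in\mathbb C^{n\times n}$ and $t\in\mathbb C^n$, expand

$$n^{-2}\operatorname{tr}\big[\Delta\big((\operatorname{diag}(t)Z)\otimes I\big)\big]^k=\sum_{|\alpha|=k}t^\alpha F_\alpha(Z).$$

Cauchy's estimate gives $|F_\alpha(Z)|\le\|Z\|^k$. Each monomial of $F_\alpha$ is a product of entries of $Z$ along a closed walk that visits index $i$ exactly $\alpha_i$ times.

The sum has at most $(k+1)^n$ terms, and $\limsup_k|\operatorname{tr}Y^k|^{1/k}=\varrho(Y)$ for every matrix $Y$. We can therefore fix $k\ge1$ and $\alpha$ with $|F_\alpha(B)|\ge(\nu/2)^k$. Put $m=\alpha/k$ and $\lambda(Z)=|F_\alpha(Z)|^{1/k}$. With the convention $0^0=1$,

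$$\lambda(B)\ge\frac\nu2,\qquad\lambda(Z)\le\|Z\|,\qquad\lambda\big(\operatorname{diag}(v)Z\operatorname{diag}(v')\big)=\lambda(Z)\prod_i|v_iv_i'|^{m_i}. \tag{3.12}$$

We claim that for every $Z$ and every vector $\sigma>0$ there is $u\in\mathbb C^n$ with

$$|u|\le\sigma,\qquad\sum_im_i\frac{|(Zu)_i|^2}{\sigma_i^2}\ge\frac\pi4\lambda(Z)^2. \tag{3.13}$$

Indeed, let $Z'=\operatorname{diag}(\sqrt{m_i}/\sigma_i)\,Z\operatorname{diag}(\sigma)$. If $\|Z'\operatorname{diag}(\tau)^{-1/2}\|\le1$, then (3.12) and the arithmetic–geometric mean inequality give

$$\lambda(Z)^2\le\prod_{m_i>0}(\tau_i/m_i)^{m_i}\le\sum_i\tau_i.$$

Now (3.13) follows from Theorem 2.4(i) applied to $Z'$.

*Step 2: an interior maximum.* For $\xi=(d,x)\in P(1)\times P(1)$, put $y=M(d)x$, so that $|y_i|\le nK$. Let $L=\log(1+n^2K^2)$ and $q=2\log(2n)$, and define

$$\psi(\xi)=\sum_im_i(1+|y_i|^2)^{1/L},\qquad\beta(\xi)=\frac1q\log\Big(\frac1{2n}\sum_{j=1}^{2n}\mathrm e^{q|\xi_j|^2}\Big).$$

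Then $1\le\psi\le\mathrm e$, $\beta(0)=0$, and $\beta\ge\max\{0,\|\xi\|_\infty^2-1/2\}$. The region $\{\beta<1/2\}$ therefore lies in the open unit polydisc. On this region consider

$$\Psi(\xi)=2\log\lambda(M(d))+\psi(\xi)+2\log(1-2\beta(\xi)).$$

This function is upper semicontinuous, finite at $0$, and tends to $-\infty$ at the boundary. It has an interior maximum $\xi^*$. Let $\lambda_*>0$ and $\theta_*\in(0,1]$ be the values of $\lambda(M(d))$ and $1-2\beta$ there. From $\Psi(\xi^*)\ge\Psi(0)$ we obtain

$$\nu\le C\lambda_*\theta_*. \tag{3.14}$$

*Step 3: the Laplacian at the maximum.* At $\xi^*$, apply (3.13) with $Z=M(d)$ and $\sigma_i^2=1+|y_i|^2$. Define a direction $\dot\xi=(\dot d,\dot x)$ by

$$\dot d_i=u_i\bar y_i/\sigma_i^2,\qquad\dot x_i=u_i/\sigma_i^2.$$

Then $\|\dot\xi\|_\infty\le1$, and (2.1) gives $\dot y=M(\dot Dy+\dot x)=Mu$.

Restrict $\Psi$ to the complex line $\xi^*+t\dot\xi$, and evaluate $\partial_t\partial_{\bar t}$ at $t=0$. The first term of $\Psi$ is harmonic there. For $0<\epsilon\le1$,

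$$\partial_\zeta\partial_{\bar\zeta}(1+|\zeta|^2)^\epsilon=\epsilon(1+|\zeta|^2)^{\epsilon-2}(1+\epsilon|\zeta|^2)\ge\frac{\epsilon^2}{1+|\zeta|^2}.$$

By (3.13), the second term therefore contributes at least $\pi\lambda_*^2/(4L^2)$. Differentiation gives $|\partial_t\beta|\le1$ and $\partial_t\partial_{\bar t}\beta\le1+q$, so the third term contributes at least $-(4q+12)/\theta_*^2$.

At a maximum the sum is nonpositive. Hence $\lambda_*\theta_*\le CL\sqrt q$, and (3.14) finishes the proof. □

*Proof of Theorem 3.1.* The first inequality follows from Proposition 3.2 by homogeneity. For the second, it suffices to show that $\mu(B)<1$ implies $\nu(B)\le C\ell^3$.

Take $r$ and $\Sigma$ from Proposition 3.4. The matrix function associated with $r\Sigma^{-1}B\Sigma$ is $r\Sigma^{-1}M(rd)\Sigma$, whose entries are bounded by $Cn^5$ on $P(1)$. Lemma 3.5 gives $r\nu(B)\le C\ell^{3/2}$, as required. □

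## 4. The method and its range of convergence

From now on $B=A^{-1}$. On the open orthant $\{x:Sx>0\}$, the map $T$ is affine with Jacobian

$$J_S=\Big(1-\frac\gamma2\Big)I+\frac\gamma2BS .$$

**Assumption 4.1.** For each signature matrix $S$ there are a vector $b$ and a solution $x^*$ of (1.1) with $Sx^*>0$ such that at least one of the following holds:

(i) $x^*$ is a stable fixed point of $T$ in the sense of Lyapunov;

(ii) all $2^n$ Jacobians are nonsingular, and the iterates converge to $x^*$ from a set of starting points of positive measure.

Condition (i) follows from any local estimate $\|x^k-x^*\|\le K\|x^0-x^*\|$, where $K$ may depend on $A$, $b$ and $x^*$. The nonsingularity in (ii) excludes only finitely many values of $\gamma$. For all other values, the assumption holds whenever (1.1) is uniquely solvable and the method converges globally for every $b$.

**Theorem 4.2.** Under Assumption 4.1 there is a positive diagonal $\Sigma$ such that

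$$\|\Sigma^{-1}A^{-1}\Sigma\|\le C\sqrt{\frac{4-\gamma}\gamma}\;\ell^4 .$$

*Proof.* We first show that $\varrho(J_S)\le1$. Otherwise, let $v$ be a left eigenvector of $J_S$ for an eigenvalue of modulus greater than one. An orbit that stays in a small ball about $x^*$ from step $k$ onwards must satisfy $v^*(x^k-x^*)=0$. Thus $x^k$ lies in a fixed proper affine subspace, which contradicts (i). Under (ii), $T$ has finitely many invertible affine pieces, so preimages of null sets are null. The starting points attracted to $x^*$ then form a null set, again a contradiction.

Now let $\lambda$ be an eigenvalue of $BS$. The bounds for $J_S$ and $J_{-S}$ give $|1-\gamma/2\pm\gamma\lambda/2|\le1$. Adding the squares yields $|\lambda|^2\le(4-\gamma)/\gamma$. Apply Theorem 3.1, and enlarge $C$ in case the infimum defining $\nu$ is not attained. □

The same comparison turns local information into global convergence.

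**Corollary 4.3.** There is an absolute constant $C$ with the following property. If $\theta:=C\ell^4\varrho_\pm(A^{-1})<1$, then (1.1) has a unique solution $x^*$ for every $b$. Moreover, one positive diagonal $\Sigma$ satisfies

$$\|\Sigma^{-1}(x^{k+1}-x^*)\|\le\Big(1-\frac\gamma2(1-\theta)\Big)\|\Sigma^{-1}(x^k-x^*)\|$$

for every $b$, every $x^0$ and every $\gamma\in(0,2]$.

*Proof.* Since $B$ is nonsingular, $\varrho_\pm(B)>0$. Theorem 3.1 provides $\Sigma$ with $\|\Sigma^{-1}B\Sigma\|\le\theta$. The absolute value map is nonexpansive in the norm $\|\Sigma^{-1}\cdot\|$, so $T$ is a contraction with the stated factor. □

**Remark 4.4.** Theorem 3.1 also applies to the SOR-like method of Ke & Ma (2017) with parameter $\omega>0$. If $BSv=\lambda v$, its Jacobian preserves the plane spanned by $(v,0)$ and $(0,Sv)$, and has trace $2(1-\omega)+\omega^2\lambda$ there. Stability in the orthants $S$ and $-S$ forces $|\lambda|\le2/\omega^2$. Local stability in every open orthant therefore implies $\nu(A^{-1})\le C\omega^{-2}\ell^4$.

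Many convergence proofs establish nonexpansiveness in some norm. Under this stronger hypothesis the dimension disappears from the bound. The last step below is a known use of Grothendieck's inequality (compare Johnson & Jones, 1978, and see Friedland, 2021, for absolute norms). The estimate that is uniform in $\gamma$ is related to the theorem of Bohnenblust & Karlin (1955) for complex spaces and to that of Ben-Tal & Nemirovski (2002) for Euclidean norms.

**Theorem 4.5.** If $T$ is nonexpansive in some norm $N$ on $\mathbb R^n$, then

$$\nu(A^{-1})\le K_G\min\{2/\gamma,\ 2^{14}\}.$$

*Proof.* In this proof $D$ ranges over real diagonal matrices with $\|D\|\le1$. By convexity, every $J_D=(1-\gamma/2)I+(\gamma/2)BD$ has operator norm at most one. Let $\Lambda$ be the largest operator norm of $BD$. Since $\gamma BD=J_D-J_{-D}$, we have $\Lambda\le2/\gamma$. We now show that $\Lambda\le2^{14}$.

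For a vector $z$, choose $z^\sharp$ of dual norm one with $\langle z^\sharp,z\rangle=N(z)$, and put $w_z=|B^{\mathrm T}z^\sharp|$. Maximizing $\langle z^\sharp,J_Dz\rangle$ and $\langle z^\sharp,BDv\rangle$ over $D$ gives

$$\langle w_z,|z|\rangle\le N(z),\qquad\langle w_z,|v|\rangle\le\Lambda N(v)\quad\text{for all }v. \tag{4.1}$$

Choose $x$ and $y=BDx/\Lambda$ with $N(x)=N(y)=1$, and let $h=2^{-9}$. The function $t\mapsto N(y+tx)$ is 1-Lipschitz. Its second differences with step $h$ at $t=h,2h,\dots,128h$ therefore sum to at most $2h$. Hence for some $t\in(0,1/4]$, the points $z=y+tx$ and $z_\pm=z\pm hx$ satisfy

$$N(z_+)+N(z_-)-2N(z)\le8h^2. \tag{4.2}$$

Also $\langle z^\sharp,y\rangle\ge1-2t\ge1/2$, so $\langle w_z,|x|\rangle\ge\Lambda/2$.

Partition the indices into sets $I_\pm$ on which $|z_\pm|\ge h|x|$. Let $u_\pm$ be the restriction to $I_\pm$ of the vector with components $\frac h{8\Lambda}\operatorname{sign}((B^{\mathrm T}z^\sharp)_i)|x_i|$, and put $v_\pm=z_\pm+Bu_\pm$. Then

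$$|u_\pm|\le\frac{|z_\pm|}{8\Lambda},\qquad N(Bu_\pm)\le\frac h8,\qquad N(v_\pm)\le2.$$

By (4.1),

$$N(v_\pm)-N(z_\pm)\le\langle w_{v_\pm},|u_\pm|\rangle\le\frac{\langle w_{v_\pm},|v_\pm|+|Bu_\pm|\rangle}{8\Lambda}\le\frac1{4\Lambda}+\frac h{64}.$$

On the other hand,

$$N(v_+)+N(v_-)\ge\langle z^\sharp,v_++v_-\rangle\ge2N(z)+\frac h{16}.$$

With (4.2), these estimates give $h/32\le8h^2+1/(2\Lambda)$, that is, $\Lambda\le2^{14}$.

Finally, $N_1(u)=\max_DN(BDu)$ is an absolute norm, and $N_1(Bu)\le\Lambda N(Bu)\le\Lambda N_1(u)$. Apply Theorem 2.4(ii) to the columns of the matrix $U$ in Lemma 2.2. This gives $\nu(B)\le K_G\Lambda$. □

For $\gamma=1.99$, the value used by Chen *et al.* (2023), nonexpansiveness in any norm thus requires $\nu(A^{-1})<1.8$. We have not determined whether the logarithms in Theorem 4.2 are needed.

**Problem 4.6.** Is $\nu(B)\le C\varrho_\pm(B)$ for all real matrices $B$, with $C$ independent of the dimension?

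## 5. Examples

The first example shows that the factor involving $\gamma$ in Theorem 4.2 is needed, and that unique solvability cannot replace Assumption 4.1.

**Example 5.1.** Let $n$ be even and let $E_{ij}=\operatorname{sign}(j-i)$, a matrix also used by Rump (1997). Its principal minors equal $1$ for even order and $0$ for odd order. Hence

$$\det(I-ED)=\frac12\Big[\prod_i(1+d_i)+\prod_i(1-d_i)\Big]. \tag{5.1}$$

Take $A=2E^{-1}$. By (5.1), $[A-I,A+I]$ is regular, so the AVE is uniquely solvable for every $b$. Since $E$ is normal, (5.1) also gives

$$\nu:=\nu(A^{-1})=\varrho(E/2)=\tfrac12\cot\frac\pi{2n}\sim\frac n\pi.$$

Putting $d=zs$ in (5.1) shows that every eigenvalue of $A^{-1}S$ is $\pm1/2$ or purely imaginary. All have modulus at most $\nu$. For $\gamma\in(0,2]$, it follows that $\varrho(J_S)<1$ for every $S$ exactly when $\nu<\sqrt{(4-\gamma)/\gamma}$. As $\gamma$ approaches this threshold for $n\ge4$, the bound of Theorem 4.2 is attained up to the factor $C\ell^4$.

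**Example 5.2** [Chen *et al.*, 2023, Example 5.5]. Let

$$A=\begin{bmatrix}1&-1\\3&-1\end{bmatrix},\qquad b=\begin{bmatrix}-1\\-3\end{bmatrix}.$$

The solution $(-1,-1)^{\mathrm T}$ has signature $-I$, and $-A^{-1}$ has eigenvalues $\pm\mathrm i/\sqrt2$. The method is therefore locally linearly convergent for every $\gamma\in(0,2]$.

For $S=\operatorname{diag}(-1,1)$, however, $A^{-1}S$ has the eigenvalue $(1+\sqrt3)/2>1$. Every solution in that open orthant is unstable for every $\gamma\in(0,2]$. The stability seen in this example thus depends on the chosen right-hand side.

## 6. Conclusions

For the exact DRs method with $G=I$ and fixed $\gamma$, local stability in every open orthant forces $\|A^{-1}\|=O((\log 2n)^4)$ after a change of units. Nonexpansiveness in any norm forces a bound by an absolute constant. Unique solvability, by contrast, allows the optimally scaled norm to grow linearly in $n$. In this sense the monotonicity condition of Chen *et al.* (2023) describes nearly the whole range in which their iteration works for all right-hand sides.

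The constants in Theorem 3.1 are large and have not been optimized, so the improvement over the linear bound is asymptotic. The results do not cover general preconditioners $G$, and Problem 4.6 remains open.

## References

Ahlfors, L. V. (1938) An extension of Schwarz's lemma. *Trans. Am. Math. Soc.*, **43**, 359–364.

Ben-Tal, A. & Nemirovski, A. (2002) On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, **12**, 811–833.

Bohnenblust, H. F. & Karlin, S. (1955) Geometrical properties of the unit sphere of Banach algebras. *Ann. Math.*, **62**, 217–229.

Borwein, P. & Erdélyi, T. (1995) *Polynomials and Polynomial Inequalities*. New York: Springer.

Chen, C., Yu, D. & Han, D. (2023) Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations. *IMA J. Numer. Anal.*, **43**, 1036–1060.

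Davydov, A., Jafarpour, S., Proskurnikov, A. V. & Bullo, F. (2023) Non-Euclidean monotone operator theory and applications. arXiv:2303.11273.

Doyle, J. (1982) Analysis of feedback systems with structured uncertainties. *IEE Proc. D*, **129**, 242–250.

Evens, B., Pas, P., Latafat, P. & Patrinos, P. (2023) Convergence of the preconditioned proximal point method and Douglas–Rachford splitting in the absence of monotonicity. arXiv:2305.03605.

Friedland, S. (2021) Infimum of a matrix norm of A induced by an absolute vector norm. arXiv:2104.00072.

Griewank, A., Bernt, J.-U., Radons, M. & Streubel, T. (2015) Solving piecewise linear systems in abs-normal form. *Linear Algebra Appl.*, **471**, 500–530.

Gurvits, L. (2004) Classical complexity and quantum entanglement. *J. Comput. Syst. Sci.*, **69**, 448–484.

Johnson, W. B. & Jones, L. (1978) Every $L_p$ operator is an $L_2$ operator. *Proc. Am. Math. Soc.*, **72**, 309–312.

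Ke, Y.-F. & Ma, C.-F. (2017) SOR-like iteration method for solving absolute value equations. *Appl. Math. Comput.*, **311**, 195–202.

Lindenstrauss, J. & Tzafriri, L. (1979) *Classical Banach Spaces II*. Berlin: Springer.

Mangasarian, O. L. (2007) Absolute value programming. *Comput. Optim. Appl.*, **36**, 43–53.

Mangasarian, O. L. & Meyer, R. R. (2006) Absolute value equations. *Linear Algebra Appl.*, **419**, 359–367.

Megretski, A. (1993) On the gap between structured singular values and their upper bounds. *Proceedings of the 32nd IEEE Conference on Decision and Control*.

Packard, A. & Doyle, J. (1993) The complex structured singular value. *Automatica*, **29**, 71–109.

Pisier, G. (2012) Grothendieck's theorem, past and present. *Bull. Am. Math. Soc.*, **49**, 237–323.

Rohn, J., Hooshyarbakhsh, V. & Farhadsefat, R. (2014) An iterative method for solving absolute value equations and sufficient conditions for unique solvability. *Optim. Lett.*, **8**, 35–44.

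Rump, S. M. (1997) Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.*, **266**, 1–42.

Rump, S. M. (2003) Perron–Frobenius theory for complex matrices. *Linear Algebra Appl.*, **363**, 251–273.

Treil, S. (2000) The gap between complex structured singular value $\mu$ and its upper bound is infinite. Preprint.

Troeng, O. (2020) Five-full-block structured singular values of real matrices equal their upper bounds. arXiv:2007.05222.

Wu, S.-L. & Li, C.-X. (2018) The unique solution of the absolute value equations. *Appl. Math. Lett.*, **76**, 195–200.

Zhang, T. (2026) Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture. arXiv:2603.07423.
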